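\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newcommand{\kl}{D_{\operatorname{KL}}}
\newcommand{\tv}{D_{\operatorname{TV}}}
\newcommand{\Exp}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Red}{Red}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{\textbf{Optimal Huber-robust tests without least favorable pairs:\\ a robust method of mixtures}}
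\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study anytime-valid tests of composite hypotheses when an adaptive adversary corrupts a fixed fraction $\epsilon$ of the data. Saha and Ramdas obtained the optimal growth rate when the hypotheses have a least favorable distribution (LFD) pair, and left optimality at fixed $\epsilon$ open otherwise. We remove the LFD assumption and attain the optimal rate at every alternative simultaneously. Let $G(P)$ be the best robust growth rate for an oracle that knows the uncorrupted alternative $P$. For an arbitrary null and any distribution $W$ of $n$ observations, we construct a robust test supermartingale with
\[
\Exp\log M_n\ \ge\ nG(P)-c\,\kl(P^n,W)
\]
for every $P$ and every adaptive corruption of $P$. Here $c=1$ for Huber contamination and $c=2$ for total variation balls, and neither constant can be lowered. The cost of not knowing the alternative is therefore controlled by the redundancy of the \emph{uncorrupted} model. For $d$-dimensional exponential families we also find the optimal cost: it is $(d_\epsilon/2+o(1))\log n$ for an explicit $d_\epsilon$. Against a simple null, $d_\epsilon=d$ for total variation balls, while $0<d_\epsilon<d$ for Huber contamination.
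\end{abstract}

\section{Introduction}

A test of composite hypotheses on corrupted data has to discount observations that an adversary may have planted. It also has to work out, from those same observations, which alternative is true. This paper determines what the second task costs.

Let $\mathcal M$ be the set of probability distributions on a measurable space $(\Omega,\mathcal A)$, and write $Pf=\int f\,dP$. We observe $X_1,X_2,\dots$ sequentially. Fix $\epsilon\in(0,1)$ and consider the contamination and total variation (TV) neighborhoods
\[
B_{\rm C}(P,\epsilon)=\{(1-\epsilon)P+\epsilon H:H\in\mathcal M\},\qquad
B_{\rm TV}(P,\epsilon)=\{Q\in\mathcal M:\tv(P,Q)\le\epsilon\}.
\]
Given a nonempty $\cP_0\subset\mathcal M$, the robust null $\cN$ is the union of the $\epsilon$-neighborhoods of its members, all of one type or all of the other. For $\cQ\subset\mathcal M$, let $\cQ^\infty$ be the set of laws under which $X_t$, given $X^{t-1}$, is drawn from a Markov kernel with values in $\cQ$. This is the adaptive contamination model of \cite{SR}. We use it under both the null and the alternative.

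\subsection{Huber's test and its extension to composite hypotheses}

Suppose $P_0,P_1$ have densities $p_0,p_1$ and disjoint neighborhoods. Huber \cite{huber} introduced the clipped ratio $E=\max\{a,\min\{b,p_1/p_0\}\}$ and a pair $(Q_0,Q_1)$ in the two neighborhoods with $q_0=q_1/E$. For contamination neighborhoods, $q_1$ and the constants $0<a<1<b$ are given by
\begin{equation}\label{eq:hubC}
q_1=(1-\epsilon)\max\{p_1,ap_0\},\qquad
\int(ap_0-p_1)_+=\frac{1}{b}\int(p_1-bp_0)_+=\frac{\epsilon}{1-\epsilon}.
\end{equation}
For TV neighborhoods they are given by
\begin{equation}\label{eq:hubTV}
q_1=p_1+\frac{(ap_0-p_1)_+}{1+a}-\frac{(p_1-bp_0)_+}{1+b},\qquad
\int\frac{(ap_0-p_1)_+}{1+a}=\int\frac{(p_1-bp_0)_+}{1+b}=\epsilon .
\end{equation}
This is an \emph{LFD pair}: its likelihood ratio is stochastically largest over the null at $Q_0$, and stochastically smallest over the alternative at $Q_1$.

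Saha and Ramdas \cite[Theorems 2.1 and 3.1]{SR} proved the following extension. If $(P_0,P_1)$ is an LFD pair for composite hypotheses $\cP_0$ and $\cP_1$, then $(Q_0,Q_1)$ is an LFD pair for their neighborhoods. Moreover, $E$ maximizes the worst-case expected logarithm among all e-variables, with value $\kl(Q_1,Q_0)$.

LFD pairs are rare; the two-sided Gaussian mean problem already lacks one. For that situation \cite{SR} gives valid tests, with optimality guarantees only as $\epsilon\to0$ and under further assumptions. Optimality at fixed $\epsilon$ is posed there as an open problem.

\subsection{Background on e-values, growth rate and regret}\label{sec:background}

An \emph{e-variable} is a measurable $E\ge0$ with $NE\le1$ for all $N\in\cN$. Let $\cE$ be the set of e-variables. A \emph{test supermartingale} is a nonnegative process with $M_0=1$ that is a supermartingale under every law in $\cN^\infty$. By Ville's inequality, rejecting at $\tau_\alpha=\inf\{t:M_t\ge1/\alpha\}$ has level $\alpha$.

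The ball $B_{\rm TV}(P,\epsilon)$ consists of the laws $R+\epsilon H$, where $H\in\mathcal M$ and $0\le R\le P$ has mass $1-\epsilon$. For either type of null, therefore, $\cN=\{R+\epsilon H:R\in\mathcal R,\ H\in\mathcal M\}$ for a set $\mathcal R$ of measures, and
\begin{equation}\label{eq:price}
E\in\cE\iff\Psi(E):=\sup_{R\in\mathcal R}RE+\epsilon\sup E\le1 .
\end{equation}
In particular $E\le1/\epsilon$. Likewise an e-variable $M_n(X^n)$ for $\cN^\infty$ is at most $\epsilon^{-n}$, so all expected logarithms below are well defined.

We index an alternative by a law $T$ on a space $\cY$, and write $B(T)$ for its neighborhood. There are two models.
\begin{itemize}
\item[(C)] $\cY=\Omega\cup\{*\}$, $T=(1-\eta)P+\eta\delta_*$, $B(T)=B_{\rm C}(P,\eta)$ and $c=1$.
\item[(TV)] $\cY=\Omega$, $T=P$, $B(T)=B_{\rm TV}(P,\epsilon)$ and $c=2$.
\end{itemize}
In model (C), $T$ is the law of a clean observation that is erased with probability $\eta$. Huber's problem has $\eta=\epsilon$, but we allow $\eta\in[0,1]$ to be unknown. The case $\eta=0$ is an i.i.d.\ alternative. Define the oracle \emph{growth rate} and the \emph{regret}
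\[
G(T)=\sup_{E\in\cE}\ \inf_{Q\in B(T)}Q\log E,\qquad
\Reg_n(M,T)=nG(T)-\inf_{\mathbf Q\in B(T)^\infty}\Exp_{\mathbf Q}\log M_n .
\]
The regret is a robust version of the relative growth criterion of \cite{GHK}. We compare it with the minimax \emph{redundancy} of a class $\mathcal T$,
\[
\Red_n(\mathcal T)=\inf_W\sup_{T\in\mathcal T}\kl(T^n,W),
\]
where $W$ ranges over laws on $\cY^n$. The redundancy involves neither the null nor the adversary.

\subsection{Related work}

The minimax theory of LFD pairs is due to Huber and Strassen \cite{huber,HS}. Growth-optimal e-variables were developed in \cite{GHK}, and Larsson, Ramdas and Ruf \cite{LRR} constructed the numeraire for an arbitrary null and a simple alternative. Ram et al.\ \cite{RLRR} characterize the worst-case and relative growth values of bounded e-variables for arbitrary hypotheses, using finitely additive measures. For i.i.d.\ data, \cite{RR,Ramdas,DS} give general conditions under which one e-process attains the optimal first-order rate at every alternative.

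The closest work is a second paper of Saha and Ramdas \cite{SR26}. It treats a TV ball around a single distribution on $d$ points, against i.i.d.\ alternatives, and proves the regret bound $\log\binom{n+d-1}{d-1}$ for a plug-in test. It also gives pathwise bounds, stopping time guarantees and a fast implementation, which we do not pursue. Our regret bound covers arbitrary nulls and sample spaces, and adaptively corrupted alternatives. The last extension is the main difficulty: the data no longer identify $P$, and the adversary can steer any estimate that is plugged in.

Without corruption, the method of mixtures \cite{robbins} has regret $\kl(P^n,W)$ against a simple null, and this quantity is well understood \cite{CB,YB}. Our construction uses exponential weights in the manner of Vovk \cite{vovk}. Non-integer coefficients of $\frac12\log n$ are known for plug-in codes under misspecification \cite{GdR}. There they describe particular procedures, whereas our coefficient is optimal over all tests.

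\subsection{Contributions}

We first show that the worst-case optimality in \cite{SR} holds without an LFD pair, for any dominated hypotheses and every fixed $\epsilon$ (Theorem~\ref{thm:grow}).

Our main result (Theorem~\ref{thm:main}) replaces the worst case over the alternative by a guarantee at each of its members. With no assumption on the null or on the sample space, every law $W$ yields a test supermartingale with $\Reg_n(M,T)\le c\,\kl(T^n,W)$ for all $T$. In model (C), this says that adversarial contamination costs no more regret than erasure costs redundancy. The bound is exact on a large family of problems in model (C), and the factor $2$ is necessary in model (TV) (Theorem~\ref{thm:sharp}).

Finally, for exponential families we determine the optimal coefficient of $\log n$ in the regret, with matching upper and lower bounds (Theorem~\ref{thm:exact}). This covers both problems without an LFD pair that are simulated in \cite{SR}.

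\subsection{Paper outline}

Section~\ref{sec:grow} treats worst-case growth. Section~\ref{sec:mix} proves the main theorem and its sharpness. Section~\ref{sec:exact} treats exponential families, and Section~\ref{sec:conc} concludes. Two longer proofs are in Appendix~\ref{app}.

\section{Log-optimal robust e-values exist without an LFD pair}\label{sec:grow}

Let $\cQ$ be the union of the neighborhoods, of one type and one radius, of the members of a nonempty $\cP_1\subset\mathcal M$. Write $\co$ for the set of finite mixtures.

\begin{theorem}\label{thm:grow}
Suppose $\cP_0\cup\cP_1$ is dominated by a $\sigma$-finite measure, and let
\[
D=\inf\{\kl(Q,N):Q\in\co\cQ,\ N\in\co\cN\}.
\]
There is $E^*\in\cE$ with $\inf_{Q\in\cQ}Q\log E^*=D$. Thus $\prod_{t\le n}E^*(X_t)$ is a test supermartingale whose expected logarithm is at least $nD$ throughout $\cQ^\infty$. Conversely, every e-variable $M_n(X^n)$ for $\cN^\infty$ satisfies $\inf_{\mathbf Q\in\cQ^\infty}\Exp_{\mathbf Q}\log M_n\le nD$.
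\end{theorem}

The proof is in Appendix~\ref{app:grow}. Compared with the general duality of \cite{RLRR}, the optimum here is attained and only ordinary mixtures are needed, although $\cN$ and $\cQ$ are usually not dominated. Taking $\cP_1=\{P\}$ shows that regret is nonnegative whenever $\cP_0$ is dominated: an oracle that knows $T$ cannot guarantee more than $nG(T)$.

If the alternative comes close to the null, then $D=0$ and the worst-case criterion is met by $E^*=1$. We therefore seek one test that grows at rate $G(T)$ for each $T$.

\section{A robust method of mixtures for arbitrary nulls}\label{sec:mix}

In this section $\cP_0$ and $(\Omega,\mathcal A)$ are arbitrary.

\subsection{The robust numeraire}

We first remove the adversary from the one-step problem. To $E\in\cE$ attach a \emph{score} $F_E:\cY\to[0,1/\epsilon]$ as follows:
\[
\text{(C)}\quad F_E=E\text{ on }\Omega,\quad F_E(*)=\inf E;\qquad\qquad
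\text{(TV)}\quad F_E=\Big(\frac{\inf E}{\sup E}\Big)^{\epsilon}E .
\]
In model (TV) we set $F_E=0$ if $\inf E=0$. Put $f_E=F_E^{1/c}$.

\begin{lemma}\label{lem:score}
\textup{(i)} $Q\log E\ge T\log F_E$ for all $Q\in B(T)$, and $G(T)=\sup_{E\in\cE}T\log F_E$.

\textup{(ii)} If $E_1,E_2\in\cE$ and $\lambda_1,\lambda_2\ge0$ sum to one, then some $E\in\cE$ has $f_E\ge\lambda_1f_{E_1}+\lambda_2f_{E_2}$.
\end{lemma}

\begin{proof}
In model (C), $\inf_{Q\in B(T)}Q\log E=T\log F_E$, and $E=\lambda_1E_1+\lambda_2E_2$ proves (ii). Consider model (TV).

(i) The inequality holds because moving mass $\epsilon$ lowers the mean of $\log E$ by at most $\epsilon\log(\sup E/\inf E)$. It remains to bound $G(T)$ from above. If $\inf E=0$, then $\inf_QQ\log E=-\infty$. Otherwise choose $b$ with $P(E>b)\le\epsilon\le P(E\ge b)$. Remove from $P$ the mass $\epsilon$ on which $E$ is largest, and put it where $E$ is nearly minimal. This gives
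\[
\inf_QQ\log E\le P\log(E\wedge b)-\epsilon\log b+\epsilon\log\inf E=P\log F_{E\wedge b},
\]
and $E\wedge b\in\cE$.

(ii) Let $a_i=\inf E_i$ and $b_i=\sup E_i$. We may assume $a_i>0$ and $b_i\ge1$. Otherwise replace $E_i$ by the e-variable $1$ or $E_i/b_i$, respectively, which raises its score. Let $Z=\sum_i\lambda_i(a_i/b_i)^{\epsilon/2}$, and let $\langle\cdot\rangle$ average over $i$ with weights $\lambda_i(a_i/b_i)^{\epsilon/2}/Z$. Put
\[
E_0=\langle\sqrt{E_i}\rangle^2,\qquad v=\langle b_i\rangle-\langle\sqrt{b_i}\rangle^2 .
\]
Then $\sum_i\lambda_if_{E_i}=Z\sqrt{E_0}$. Since $E_0\le\langle E_i\rangle$ and $\sup E_0\le\langle b_i\rangle-v$, \eqref{eq:price} gives $\Psi(E_0)\le1-\epsilon v$. Hence $E=e^{\epsilon v}E_0$ is an e-variable. Jensen's inequality gives
\[
\log\inf E_0\ge\langle\log a_i\rangle,\qquad
\log\sup E_0\le2\log\langle\sqrt{b_i}\rangle\le\langle\log b_i\rangle+v,
\]
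where the last step uses the convexity of $r^2+2\log r$ on $[1,\infty)$. It also gives $1/Z=\langle(b_i/a_i)^{\epsilon/2}\rangle\ge\exp\{\frac\epsilon2\langle\log(b_i/a_i)\rangle\}$. Therefore
$F_E\ge\exp\{\epsilon\langle\log(a_i/b_i)\rangle\}E_0\ge Z^2E_0$.
\end{proof}

The next lemma produces an optimal e-variable for a guess $S$ of the alternative, and bounds the loss when the guess is wrong. Its first-order condition follows the numeraire argument of \cite{LRR}. For the i.i.d.\ finite-alphabet problem, inequality \eqref{eq:mismatch} is Lemma 2.4 of \cite{SR26}.

\begin{lemma}\label{lem:num}
Let $(S_z)$ be laws on $\cY$, indexed by a measurable space, with jointly measurable densities with respect to a probability measure. There are $E_z\in\cE$, with $(z,x)\mapsto E_z(x)$ measurable, such that
\begin{equation}\label{eq:mismatch}
Q\log E_z\ge G(T)-c\,\kl(T,S_z)\qquad\text{for all }z,\text{ all }T\text{ and all }Q\in B(T).
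\end{equation}
\end{lemma}

\begin{proof}
Let $\cE_+$ consist of the $E\in\cE$ with $\inf f_E>0$. Lemma~\ref{lem:score}, applied with $E_2=1$, gives $G(T)=c\sup_{E\in\cE_+}T\log f_E$. Each function of $T$ in this supremum is TV-continuous. The densities of the $S_z$ are measurable for a single countably generated $\sigma$-field, so $\{S_z\}$ is TV-separable. By the Lindel\"of property, one sequence in $\cE_+$ gives the supremum at every $S_z$. Let $E_{z,k}$ be its first member with $S_z\log f_E\ge G(S_z)/c-8^{-k}$. This choice is measurable in $z$.

Fix $z$, and write $S,E_k,F_k,f_k$ for the corresponding objects. Lemma~\ref{lem:score}(ii) gives $S\log\frac{f_k+f_{k+1}}2\le G(S)/c$, and hence
\[
S\log\cosh\big(\tfrac12\log(f_k/f_{k+1})\big)\le8^{-k}.
\]
By Markov's inequality, $S\{|\log(f_k/f_{k+1})|>2^{-k}\}=O(2^{-k})$. Thus $\log f_k$ converges $S$-almost surely. The scores are uniformly bounded above, so Fatou's lemma shows that $F=\liminf F_k$ satisfies $S\log F\ge G(S)$.

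We next define $E_z\in\cE$ with $F_{E_z}\ge F$. In model (C), take $E_z=\liminf E_k$, which is an e-variable by Fatou's lemma. In model (TV), write $F_k=\rho_kE_k$, put $\rho=\liminf\rho_k$, and take $E_z=F/\rho$. Here $\rho>0$, because $F\le\rho/\epsilon$ and $S\log F\ge0$. Along a subsequence with $\rho_k\to\rho$ we have $E_z\le\liminf E_k$, so $E_z\in\cE$. The inequalities $F_k(x)\ge\rho_k^{1/\epsilon}F_k(x')$ pass to the lower limit and give $F_{E_z}\ge\rho E_z=F$. Both definitions are jointly measurable.

Thus $f^*=f_{E_z}$ maximizes $S\log f_E$, with a finite value. For $E\in\cE_+$ and $\lambda\in(0,1)$, Lemma~\ref{lem:score}(ii) gives $S\log(1-\lambda+\lambda f_E/f^*)\le0$. Dividing by $\lambda$ and letting $\lambda\downarrow0$, monotone convergence yields $S(f_E/f^*)\le1$. The Donsker--Varadhan inequality now gives $T\log(f_E/f^*)\le\kl(T,S)$. Take the supremum over $E\in\cE_+$ and apply Lemma~\ref{lem:score}(i).
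\end{proof}

\subsection{The test supermartingale and its growth}

\begin{theorem}\label{thm:main}
For every $n$ and every law $W$ on $\cY^n$, there is a test supermartingale $(M_t)_{t\le n}$ for $\cN^\infty$ such that
\[
\Exp_{\mathbf Q}\log M_\tau\ \ge\ G(T)\,\Exp_{\mathbf Q}\tau-c\,\kl(T^n,W)
\]
for all $T$, all $\mathbf Q\in B(T)^\infty$ and all stopping times $\tau\le n$. In particular,
\[
\inf_M\sup_{T\in\mathcal T}\Reg_n(M,T)\le c\Red_n(\mathcal T)\qquad\text{for every class }\mathcal T .
\]
\end{theorem}

The test keeps a weight function on an auxiliary sample $y_1,\dots,y_n$ that is never observed. Each round integrates out one coordinate, bets with the robust numeraire for its conditional law, and reweights the remaining coordinates by the payoff. In the analysis the auxiliary sample has law $T^n$, so the adversary cannot corrupt it.

\begin{proof}
Let $\mu$ be the first marginal of $W$. If $\kl(T^n,W)<\infty$, then $T\ll\mu$. Replacing $W$ by its normalized $\mu^n$-continuous part therefore does not increase any finite $\kl(T^n,W)$. (If that part is zero, there is nothing to prove.) So assume that $W$ has a density $w_0$ with respect to $\mu^n$.

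\emph{Construction.} For $t=1,\dots,n$ and $y=(y_{t+1},\dots,y_n)$, let
\[
v_t(y)=\int w_{t-1}(y_t,y)\,\mu(dy_t),
\]
redefined as zero on the null set where it is infinite. Let $S_{t,y}$ have density $w_{t-1}(\cdot,y)/v_t(y)$, with $S_{t,y}=\mu$ if $v_t(y)=0$. These objects depend measurably on $(X^{t-1},y)$. Let $E_{t,y}$ be the e-variables of Lemma~\ref{lem:num}, and set
\begin{equation}\label{eq:update}
w_t(y)=v_t(y)\,E_{t,y}(X_t)^{1/c},\qquad M_t=\Big(\int w_t\,d\mu^{n-t}\Big)^{c}.
\end{equation}
For $t=n$ the vector $y$ is empty and $w_n$ is a number.

\emph{Validity.} We have $M_0=1$ and $\int v_t\,d\mu^{n-t}=M_{t-1}^{1/c}$. If $M_{t-1}=0$, then $M_t=0$. Otherwise let $\bar v_t$ be the probability measure proportional to $v_t\mu^{n-t}$. Since $c\ge1$, Jensen's inequality gives
\[
\frac{M_t}{M_{t-1}}=\Big(\int E_{t,y}(X_t)^{1/c}\,\bar v_t(dy)\Big)^c\le\int E_{t,y}(X_t)\,\bar v_t(dy).
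\]
The right side is a predictable mixture of e-variables, so $M$ is a test supermartingale.

\emph{Growth.} Fix $T$ with $\kl(T^n,W)<\infty$, and fix $\mathbf Q\in B(T)^\infty$. We use $\kl(A,V)=A\log(dA/dV)$ also when $V$ is an unnormalized finite measure. Define
\[
K_t=\kl(T^{n-t},w_t\mu^{n-t}).
\]
Then $K_0=\kl(T^n,W)$, and Jensen's inequality gives $cK_t\ge-\log M_t\ge t\log\epsilon$. Put $L_t=\kl(T^{n-t},v_t\mu^{n-t})$, which depends only on $X^{t-1}$ and is also bounded below. On $\{K_{t-1}<\infty\}$, the chain rule and \eqref{eq:update} give
\[
K_{t-1}=L_t+\int\kl(T,S_{t,y})\,T^{n-t}(dy),\qquad
K_t=L_t-\frac1c\int\log E_{t,y}(X_t)\,T^{n-t}(dy).
\]
The conditional law of $X_t$ lies in $B(T)$, and $\log E_{t,y}\le\log(1/\epsilon)$. Fubini's theorem and \eqref{eq:mismatch} therefore give
\[
\Exp_{\mathbf Q}[cK_t\mid X^{t-1}]\le cL_t-G(T)+c\int\kl(T,S_{t,y})\,T^{n-t}(dy)=cK_{t-1}-G(T).
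\]
Hence $cK_t+tG(T)$ is an integrable supermartingale. By optional stopping,
$\Exp_{\mathbf Q}\log M_\tau\ge-c\,\Exp_{\mathbf Q}K_\tau\ge G(T)\Exp_{\mathbf Q}\tau-cK_0$.
\end{proof}

For Huber's problem with $\eta=\epsilon$, start from a law $W$ on $\Omega^n$ and erase its coordinates independently with probability $\epsilon$. By data processing, the regret is then at most $\kl(P^n,W)$, as stated in the abstract. With a simple null and no corruption, the numeraire is a likelihood ratio, and \eqref{eq:update} becomes the usual method of mixtures.

The horizon need not be known in advance.

\begin{corollary}\label{cor:any}
For every class $\mathcal T$, one test supermartingale satisfies, for all $n\ge1$,
\[
\sup_{T\in\mathcal T}\Reg_n(M,T)\le c\Red_{2n}(\mathcal T)+2\log(3+\log_2n)+1 .
\]
\end{corollary}

\begin{proof}
For each $k\ge0$, apply Theorem~\ref{thm:main} with horizon $2^k$ and a $W$ within $1/2$ of optimal. Hold the resulting process constant after time $2^k$. Mix these processes with weights $1/((k+1)(k+2))$, and at time $n$ keep only the term $k=\lceil\log_2n\rceil$. Finally, $\Red_n$ is nondecreasing in $n$.
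\end{proof}

\begin{remark}[Rates]\label{rem:rates}
Suppose that $\min_{j\le m}\kl(T,T_j)\le\delta^2$ for all $T\in\mathcal T$. Then $\Red_n(\mathcal T)\le\log m+n\delta^2$ \cite{YB}. In this case a simpler test is available: by \eqref{eq:mismatch}, the average of the $m$ products of robust numeraires has regret at most $\log m+cn\delta^2$. For example, take a H\"older ball of smoothness $s$ of densities on $[0,1]^d$ that are bounded away from zero, with $\eta=\epsilon$. Its regret is $O(n^{d/(2s+d)})$, with a constant that depends neither on the null nor on $\epsilon$.

On $d$ points with $\eta=0$, taking $W$ to be the uniform-prior mixture in Theorem~\ref{thm:main} gives the expected regret bound $\log\binom{n+d-1}{d-1}$ of \cite{SR26}, now for every null.
\end{remark}

\begin{remark}[Small $\epsilon$]
Let $\eta=\epsilon\to0$. If $E$ is an e-variable for $\cP_0$ with $0<a\le E\le b<\infty$, then $E/(1+\epsilon b)\in\cE$. Hence $G(T)\ge P\log E-\epsilon\log(b/a)-\log(1+\epsilon b)$. Any e-variable for $\cP_0$ can be truncated and mixed with $1$ at arbitrarily small loss. So $G(T)$ converges to the optimal non-robust growth rate of an e-variable. This requires none of the side conditions in \cite[Section 4]{SR}.
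\end{remark}

\subsection{The bound cannot be improved}

\begin{theorem}\label{thm:sharp}
\textup{(i)} Use contamination neighborhoods of radius $\epsilon$ on both sides. Let $\cP_0=\{P_0\}$, take $P_1,a,b$ as in \eqref{eq:hubC}, and put $A=\{ap_0<p_1<bp_0\}$. Let $\cP_1$ be any class of laws whose densities equal $p_1$ off $A$ and lie between $ap_0$ and $bp_0$ on $A$. Let $\mathcal T=\{(1-\epsilon)P+\epsilon\delta_*:P\in\cP_1\}$. For every e-variable $M_n$ for $\cN^\infty$ there is a law $W$ such that
\[
\Reg_n(M,T)\ge\kl(T^n,W)\qquad\text{for all }T\in\mathcal T .
\]
Consequently the minimax regret equals $\Red_n(\mathcal T)$ for every $n$.

\textup{(ii)} In model \textup{(TV)}, for every $n$ and $c'<2$, there are $\epsilon$, a simple null and a two-point class $\mathcal T$ whose minimax regret exceeds $c'\Red_n(\mathcal T)$.
\end{theorem}

\begin{proof}
(i) The same $a,b$ solve \eqref{eq:hubC} for each $P\in\cP_1$. In Huber's pair $(Q_0,Q_P)$ for $(P_0,P)$, the law $Q_0$ does not depend on $P$. The law $Q_P$ equals $(1-\epsilon)P$ on $A$ and does not depend on $P$ off $A$. Since $Q_0^nM_n\le1$, there is a probability measure $V$ with $dV\ge M_n\,dQ_0^n$. As $G(T)=\kl(Q_P,Q_0)$,
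\begin{equation}\label{eq:conv}
\Reg_n(M,T)\ge n\kl(Q_P,Q_0)-Q_P^n\log M_n\ge\kl(Q_P^n,V).
\end{equation}
Consider the kernel that keeps points of $A$ and replaces any other point by a draw from $T(\cdot\mid\cY\setminus A)$. It does not depend on $P$, and it maps $Q_P$ to $T$. Apply it to each coordinate of $V$ to obtain $W$, and use data processing. The last assertion follows from Theorem~\ref{thm:main}.

(ii) Let $\Omega=\{0,1\}$, $P_0=\delta_0$ and $\mathcal T=\{\mathrm{Ber}(p\pm\delta)\}$, with $2\epsilon<p<1$ and $\delta$ small. Huber's pairs are $Q_0=\mathrm{Ber}(\epsilon)$ and $Q_\pm=\mathrm{Ber}(p-\epsilon\pm\delta)$. The argument for \eqref{eq:conv} bounds the minimax regret below by $\Red_n(\{Q_\pm\})$. For fixed $n$ and $r\in(0,1)$,
\[
\Red_n(\{\mathrm{Ber}(r\pm\delta)\})\sim\frac{n\delta^2}{2r(1-r)}\qquad(\delta\to0).
\]
Indeed, $W=\mathrm{Ber}(r)^n$ gives the upper bound. The average of the two divergences is minimized by the equal mixture, whose divergence from $\mathrm{Ber}(r)^n$ is $O(\delta^4)$, and this gives the lower bound. Thus $\Red_n(\{Q_\pm\})/\Red_n(\mathcal T)$ tends to $p(1-p)/((p-\epsilon)(1-p+\epsilon))$. This approaches $2$ as $p\downarrow2\epsilon$ and then $\epsilon\downarrow0$.
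\end{proof}

\section{The exact regret in exponential families}\label{sec:exact}

The alternatives in Theorem~\ref{thm:sharp}(i) differ only where the likelihood ratio is not clipped. In a parametric family they also differ in the clipped regions, and the optimal regret can be smaller than the redundancy. We now compute it. Throughout, the null and the alternative use neighborhoods of the same type and of radius $\epsilon$.

Let $\Omega\subset\mathbb R^d$ be open and convex, and let $p_\theta(x)=h(x)e^{\theta\cdot x-\Lambda(\theta)}$ be Lebesgue densities with $h>0$ on $\Omega$. All parameters lie in the interior of the natural parameter space. Write $s_\theta(x)=x-\nabla\Lambda(\theta)$, and index alternatives by $\theta$ in place of $T$.

\begin{assumption}\label{ass}
The set $\Theta$ is open and $\nu$ is a $C^1$ map on $\Theta$. For each $\theta\in\Theta$, $(P_{\nu(\theta)},P_\theta)$ is an LFD pair for $\cP_0$ against the single law $P_\theta$, and these two laws have disjoint neighborhoods.
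\end{assumption}

No LFD pair for the whole alternative is required. The assumption covers simple nulls, and closed interval nulls when $d=1$; there $\nu$ is locally constant. It also covers $N(\theta,\Id)$ against a closed convex set of means with $C^2$ boundary, where $\nu$ is the Euclidean projection. If the two neighborhoods intersect, then $G(\theta)=0$, and mixing with the constant process $1$ gives bounded regret.

Let $(N_\theta,Q_\theta)$ be Huber's pair for $(P_{\nu(\theta)},P_\theta)$, with clipping levels $a_\theta<b_\theta$ and clipped log-likelihood ratio $\ell_\theta$. By the theorem of \cite{SR} recalled in the introduction, $e^{\ell_\theta}\in\cE$ attains $G(\theta)$. Put
\[
A_\theta^-=\{p_\theta<a_\theta p_{\nu(\theta)}\},\qquad A_\theta^+=\{p_\theta>b_\theta p_{\nu(\theta)}\}.
\]
In model (C), set $\kappa=1-\epsilon$ and call $A^-_\theta$ \emph{censored}. In model (TV), set $\kappa=1$ and call both sets censored. These are the regions in which the adversary can rearrange its corruption without raising the mean of $\ell_\theta$. Let $O_\theta$ be the interior of the complement of the censored sets, and note that $q_\theta=\kappa p_\theta$ on $O_\theta$. Define the censored score $\bar s_\theta$ to be $s_\theta$ on $O_\theta$, and the constant $\kappa P_\theta(s_\theta1_A)/Q_\theta(A)$ on each censored set $A$. Finally, let
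\[
I(\theta)=Q_\theta\big[\bar s_\theta\bar s_\theta^\top\big],\qquad
J(\theta)=\kappa P_\theta\big[s_\theta(\nabla_\theta\ell_\theta)^\top\big],\qquad
d_\epsilon(\theta)=\tr\big(J(\theta)I(\theta)^{-1}\big).
\]
The matrix $J$ measures the growth lost by using a wrong parameter. The matrix $I$ measures the information that the adversary cannot hide for free.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass}, the following hold.

\textup{(i)} There is one test supermartingale $M$ such that, for every compact $\Theta_0\subset\Theta$,
\[
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_0}\Big\{\frac{\Reg_n(M,\theta)}{\log n}-\frac{d_\epsilon(\theta)}2\Big\}\le0 .
\]
\textup{(ii)} For every $\theta_0\in\Theta$, every neighborhood $V\subset\Theta$ of $\theta_0$, and every sequence of e-variables $M_n(X^n)$ for $\cN^\infty$,
\[
\liminf_{n\to\infty}\ \sup_{\theta\in V}\frac{\Reg_n(M,\theta)}{\log n}\ge\frac{d_\epsilon(\theta_0)}2 .
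\]
\textup{(iii)} If $\nu$ is constant near $\theta$, then $d_\epsilon(\theta)=d$ in model \textup{(TV)}, while in model \textup{(C)}
\[
d_\epsilon(\theta)=d-(1-\epsilon)P_\theta(A_\theta^+)\tr\big(I(\theta)^{-1}\Cov_{P_\theta}(X\mid A_\theta^+)\big)\in(0,d).
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The test in (i) is a countable mixture of plug-in tests. Each uses Huber's clipped ratio with a recursive estimate of $\theta$, chosen so that the adversary can bias it only by conceding a compensating amount of growth.

\begin{remark}
Consider $N(\theta,\Id)$ against $N(0,\Id)$ in model (C). For $|\theta|=1$ and $\epsilon=0.1$, the formula gives $d_\epsilon\approx0.81+0.48(d-1)$. The reduction from $d$ arises because observations in $A^+_\theta$ are informative about $\theta$, while the optimal bet is constant on that set.
\end{remark}

\section{Conclusion}\label{sec:conc}

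Optimal robust growth at a fixed contamination level does not require an LFD pair. For any null, one test attains the oracle growth at every alternative, up to the redundancy of the uncorrupted model, or twice that for TV balls. In exponential families the optimal regret is $\frac12d_\epsilon\log n$ to first order.

Two limitations remain. The construction \eqref{eq:update} involves high-dimensional integrals and we make no claim about its running time, although the tests in Remark~\ref{rem:rates} and Section~\ref{sec:exact} are simpler. Also, while Theorem~\ref{thm:main} needs no assumptions, our proof that no test can guarantee more than $nG(T)$ assumes that $\cP_0$ is dominated.

\appendix
\section{Mathematical details}\label{app}

\subsection{Proof of Theorem~\ref{thm:grow}}\label{app:grow}

\emph{Converse.} Let $Q\in\co\cQ$ and $N\in\co\cN$. Then $Q^n$ and $N^n$ are finite mixtures of product laws from $\cQ^\infty$ and $\cN^\infty$, respectively. Hence $N^nM_n\le1$, and
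$\inf_{\mathbf Q}\Exp_{\mathbf Q}\log M_n\le Q^n\log M_n\le n\kl(Q,N)$.
It remains to find $E^*\in\cE$ with $\inf_{\cQ}Q\log E^*\ge D$.

\emph{A truncated problem.} Let $\mu$ be a dominating probability measure. Let $\cQ_\mu$ and $\cN_\mu$ be the $\mu$-continuous members of $\co\cQ$ and $\co\cN$. We always choose versions of functions that lie everywhere between their $\mu$-essential infimum and supremum. For such versions, the smallest mean over $\cQ$ equals that over $\cQ_\mu$, and the largest mean over $\cN$ equals that over $\cN_\mu$. This follows from the decomposition preceding \eqref{eq:price}, in which $R\ll\mu$.

For $K>1$, consider $\Phi(g;Q,N)=Qg-Ne^g+1$ on $\{|g|\le K\}\times(\cQ_\mu\times\cN_\mu)$. The first set is convex and weakly compact in $L^2(\mu)$. On it $\Phi$ is concave and norm-continuous in $g$, hence weakly upper semicontinuous. Also $\Phi$ is affine and TV-continuous in $(Q,N)$. Sion's minimax theorem \cite{sion} gives $g_K$ with
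\[
\inf_{Q,N}\Phi(g_K;Q,N)=\inf_{Q,N}\max_g\Phi(g;Q,N)=:D_K .
\]
Since $-\log x\ge1-x$, the e-variable $E_K=e^{g_K}/\Psi(e^{g_K})$ satisfies $\inf_{\cQ}Q\log E_K\ge D_K$.

\emph{Removing the truncation.} We show that $\liminf_KD_K\ge D$. Taking $N=(1-\epsilon)P_0+\epsilon Q$ shows that $D\le\log(1/\epsilon)$. So it suffices to consider pairs $(Q,N)$, with densities $q,r$, for which $\phi=\max_g\Phi(g;Q,N)\le\log(1/\epsilon)$. Let $A=\{q>e^Kr\}$ and $m=Q(A)$. Choosing $g$ to be $\log(q/r)$ clipped to $[-K,K]$ gives
\[
\phi+e^{-K}\ge(K-1)m+\int_{A^c}\Big(q\log\frac qr-q+r\Big)d\mu .
\]
The integrand is nonnegative, and $\int_{A^c}(r-q)\,d\mu=m-N(A)\ge0$. Therefore
\[
m\le\frac{1+\log(1/\epsilon)}{K-1},\qquad\int_{A^c}q\log\frac qr\,d\mu\le\phi+e^{-K}.
\]
Write $N=R+\epsilon H$ with $R\in\co\mathcal R$. For large $K$ we have $m<\epsilon$, and $N'=R+(\epsilon-m)H+Q(\cdot\cap A)$ lies in $\cN_\mu$. Its density is at least $q$ on $A$ and at least $(1-m/\epsilon)r$ everywhere. Thus
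$D\le\kl(Q,N')\le\phi+e^{-K}-\log(1-m/\epsilon)$.
The error terms vanish uniformly over the pairs as $K\to\infty$, which proves the claim.

\emph{Attainment.} The $E_K$ are bounded by $1/\epsilon$. By weak compactness and Mazur's lemma, some convex combinations of the tails of $(E_K)_{K\ge2}$ converge $\mu$-almost everywhere to a limit $E^*$. Bounded convergence gives $NE^*\le1$ on $\cN_\mu$. Concavity of the logarithm and Fatou's lemma give $Q\log E^*\ge D$ on $\cQ_\mu$. With our choice of version, these bounds extend to $\cN$ and $\cQ$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $\chi=0$ in model (C) and $\chi=1$ in model (TV).

\paragraph{Regularity, and part (iii).}
The sets $A^\pm_\theta$ are cut out of $\Omega$ by two distinct parallel hyperplanes, and they are nonempty by \eqref{eq:hubC} and \eqref{eq:hubTV}. Since $\Omega$ is convex, the slab between them has positive probability. Hence $I(\theta)\succ0$.

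The clipping equations can be written as
\[
\kappa\int(ap_\nu-p_\theta)_+=\epsilon(1+\chi a),\qquad\kappa\int(p_\theta-bp_\nu)_+=\epsilon(b+\chi).
\]
Both sides are $C^1$, because hyperplanes are null sets. The derivatives of left side minus right side, with respect to $\log a$ and $\log b$, are $Q_\theta(A^-_\theta)>0$ and $-Q_\theta(A^+_\theta)<0$. So $a_\theta$ and $b_\theta$ are $C^1$. It follows that $u\mapsto\ell_u(x)$ is locally Lipschitz with constant $O(1+|x|)$, and is $C^1$ near any given $u$ for $x$ off two hyperplanes. Dominated convergence then justifies the derivatives and limits below, and shows that $I$, $J$ and $d_\epsilon$ are continuous.

If $\nu$ is locally constant, implicit differentiation gives $\nabla\ell_\theta=\kappa P_\theta(s_\theta1_A)/Q_\theta(A)$ on each of $A=A_\theta^\pm$, and $\nabla\ell_\theta=s_\theta$ on the slab. In model (TV) this gives $J=I$. In model (C) we have $Q_\theta(A_\theta^+)=\kappa P_\theta(A_\theta^+)$, so $J\succ0$ and
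$I-J=\kappa P_\theta(A^+_\theta)\Cov_{P_\theta}(X\mid A^+_\theta)\succ0$.
This proves (iii).

\paragraph{The loss from a wrong parameter.}
Fix $\theta_0$, and write $I,J,\bar s,O$ for the values at $\theta_0$. The expected log-score of $e^{\ell_u}$ under the alternative $\theta$ is
\[
\Gamma(\theta,u)=\kappa P_\theta\ell_u+\epsilon\log a_u-\chi\epsilon\log b_u\ \le\ \Gamma(\theta,\theta)=G(\theta).
\]
The function $\Gamma$ is $C^1$, so $\nabla G(\theta)=\partial_1\Gamma(\theta,\theta)$. Its mixed derivative $\kappa P_\theta[s_\theta(\nabla\ell_u)^\top]$ is continuous. Integrating $\partial_1\Gamma(\theta',\theta')-\partial_1\Gamma(\theta',u)$ over $\theta'$ on the segment from $u$ to $\theta$ gives
\begin{equation}\label{eq:quad}
G(\theta)-\Gamma(\theta,u)=\tfrac12(\theta-u)^\top J(\theta-u)+o(|\theta-u|^2)\qquad(\theta,u\to\theta_0).
\end{equation}
The matrix $J=\nabla^2G-\partial_1^2\Gamma$ is symmetric, and \eqref{eq:quad} shows that $J\succeq0$. For $Q\in B(\theta)$, define the \emph{slack} $\xi=Q\ell_u-\Gamma(\theta,u)$. It is nonnegative by Lemma~\ref{lem:score}(i).

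\paragraph{An estimating function whose bias is controlled by the slack.}
Fix $\rho>0$, and put $J_\rho=J+\rho\,\Id$ and $\|x\|^2=x^\top J_\rho x$. Choose $\delta\in(0,\rho)$ with $J+\frac\rho2\Id\preceq(1-2\delta)J_\rho$. Let $z_u=(\ell_u-\log a_u)/\log(b_u/a_u)\in[0,1]$.

The definition of $\bar s$ gives $Q_{\theta_0}\bar s=0$ and $\kappa P_{\theta_0}[\bar s\,s_{\theta_0}^\top]=I$. Let $\bar s^-$ be the value of $\bar s$ on $A^-_{\theta_0}$, and put $\psi^*=I^{-1}(\bar s-\bar s^-)$. Then
\begin{equation}\label{eq:eff}
\kappa P_{\theta_0}[\psi^*s_{\theta_0}^\top]=\Id,\qquad\Cov_{Q_{\theta_0}}(\psi^*)=I^{-1}.
\end{equation}
Let $v=0$ in model (C), and let $v$ be the value of $\psi^*$ on $A^+_{\theta_0}$ in model (TV). Then $f=\psi^*-vz_{\theta_0}$ vanishes on the censored sets. For a compact $K^0\subset O$, define
\[
\psi_u=f1_{K^0}+vz_u,\qquad\bar\psi_u=\psi_u-Q_u\psi_u .
\]
Let $U\subset\Theta$ be a small closed ball centered at $\theta_0$. Constants $C$ may depend on $K^0$ and $\rho$, but they do not grow as $U$ shrinks. For $u\in U$, the function $z_u$ is bounded away from $0$ on $K^0$, and in model (TV) also away from $1$. Hence $|\psi_u|\le Cz_u$ and $\chi|\psi_u-v|\le C(1-z_u)$.

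We claim that, for $g=\varphi(\psi_u)$ with $\varphi$ Lipschitz on the range of $\psi_u$, and for $Q\in B(\theta)$,
\begin{equation}\label{eq:slack}
\big|Qg-\{\kappa P_\theta g+\epsilon\varphi(0)-\chi\epsilon\varphi(v)\}\big|\le C\operatorname{Lip}(\varphi)\,\xi .
\end{equation}
In model (C), write $Q=\kappa P_\theta+\epsilon H$. The difference in \eqref{eq:slack} is $\epsilon H(g-\varphi(0))$, while $\xi=\epsilon\log(b_u/a_u)Hz_u$. In model (TV), write $Q-P_\theta=m_+-m_-$ with nonnegative measures of mass $m\le\epsilon$. The difference is
\[
m_+(g-\varphi(0))+m_-(\varphi(v)-g)+(\epsilon-m)(\varphi(v)-\varphi(0)),
\]
while $\xi/\log(b_u/a_u)=m_+z_u+m_-(1-z_u)+(\epsilon-m)$. A term-by-term comparison proves \eqref{eq:slack}.

When $\theta=u$ and $Q=Q_u$, the slack is zero, so the expression in braces equals $Q_ug$. Consequently $Q\bar\psi_u=\kappa(P_\theta-P_u)\psi_u+O(\xi)$. As $K^0\uparrow O$, we have $\psi_{\theta_0}\to\psi^*$ in $L^2(P_{\theta_0})$ and in $L^2(Q_{\theta_0})$. By \eqref{eq:eff}, \eqref{eq:slack} and continuity, we can thus choose $K^0$, and then $U$, such that for all $\theta,u\in U$ and $Q\in B(\theta)$,
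\begin{equation}\label{eq:moments}
\|Q\bar\psi_u-(\theta-u)\|\le\delta\|\theta-u\|+C\xi,\qquad
Q\|\bar\psi_u\|^2\le\sigma^2+C\xi,
\end{equation}
where $\sigma^2=\tr(J_\rho I^{-1})+\delta$.

\paragraph{Part (i).}
Shrink $U$ so that $2C\diam U\le1$ in the norm $\|\cdot\|$. By \eqref{eq:quad}, we may also assume that $G(\theta)-\Gamma(\theta,u)\le\frac12(1-2\delta)\|\theta-u\|^2$ on $U$. Let $\Pi$ be the $\|\cdot\|$-projection onto $U$, and define
\[
u_1=\theta_0,\qquad u_{t+1}=\Pi\big(u_t+t^{-1}\bar\psi_{u_t}(X_t)\big),\qquad M_n^U=\prod_{t\le n}e^{\ell_{u_t}(X_t)} .
\]
Then $M^U$ is a test supermartingale. Fix $\theta\in U$ and a law in $B(\theta)^\infty$, with kernels $Q^{(t)}$ and slacks $\xi_t$ at $u_t$. Put $D_t=\|u_t-\theta\|^2$. Since $\Pi$ is nonexpansive, \eqref{eq:moments} gives
\[
\Exp[D_{t+1}\mid X^{t-1}]\le D_t-\frac{2(1-\delta)}tD_t+\frac{\xi_t}t+\frac{\sigma^2+C\xi_t}{t^2}.
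\]
For $t\ge C$ it follows that
\[
2\big(G(\theta)-Q^{(t)}\ell_{u_t}\big)\le(1-2\delta)D_t-2\xi_t\le(t-1)D_t-t\,\Exp[D_{t+1}\mid X^{t-1}]+\frac{\sigma^2}t .
\]
Taking expectations and summing gives $\Reg_n(M^U,\theta)\le\frac12\sigma^2\log n+O(1)$, uniformly in $\theta\in U$.

Since $\rho$ is arbitrary and $d_\epsilon$ is continuous, for each $k\ge1$ we can cover $\Theta$ by the interiors of countably many such balls on which $\sigma^2\le d_\epsilon(\theta)+1/k$. Let $M$ be a mixture of all the resulting processes, with positive weights. For each $k$, a compact set is covered by finitely many of the balls, so mixing costs $O(1)$ on it. This proves (i).

\paragraph{A least favorable corruption.}
For part (ii), fix a new $\delta>0$. In each censored set $A^j_{\theta_0}$, $j\in\{-,+\}$, choose a compact $K^j$ of positive measure, and let $K$ be their union. Let $U\subset V$ be a closed ball centered at $\theta_0$, small enough that $K^j\subset A^j_u$ for $u\in U$. For $\theta,u\in U$, put $r=p_\theta-p_u$ and $\omega_u=\min\{\kappa,q_u/p_u\}$, and define
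\begin{equation}\label{eq:lf}
q_{\theta,u}=\begin{cases}q_u+\omega_ur&\text{off }K,\\(1+e_j)q_u&\text{on }K^j,\end{cases}
\qquad e_j=\frac1{Q_u(K^j)}\int_{A^j_u}(\kappa-\omega_u1_{K^c})\,r\,dx .
\end{equation}
We show that $K$, and then $U$, can be chosen so that three properties hold.

(a) \emph{$Q_{\theta,u}$ lies in $B(\theta)$ and has zero slack at $u$.} By \eqref{eq:lf}, the function $q_{\theta,u}-\kappa p_\theta$ vanishes on $O_u$. Its integral is $\epsilon$ over $A_u^-$ and, in model (TV), $-\epsilon$ over $A_u^+$. It remains to check signs. On $A_u^-\setminus K$ this function equals $q_u-\kappa p_u\ge0$. In model (TV), $q_{\theta,u}=\omega_up_\theta\in(0,p_\theta]$ on $A_u^+\setminus K$. On $K^j$, the ratio $q_{\theta,u}/(\kappa p_\theta)$ converges uniformly to $q_{\theta_0}/(\kappa p_{\theta_0})$ as $U$ shrinks. This limit is continuous, exceeds $1$ on $K^-$, and lies in $(0,1)$ on $K^+$. So the signs are correct for small $U$.

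(b) \emph{The Fisher information of $\theta\mapsto q_{\theta,u}$ is at most $I+\delta\,\Id$.} Off $K$ we have $q_{\theta,u}\ge\omega_up_\theta$ and $\nabla_\theta q_{\theta,u}=\omega_up_\theta s_\theta$. The information is therefore at most
\[
\kappa P_\theta\big[s_\theta s_\theta^\top1_{K^c}\big]+\sum_j\frac{Q_u(K^j)}{1+e_j}\,\nabla_\theta e_j(\nabla_\theta e_j)^\top .
\]
This tends to $I$ if first $\theta,u\to\theta_0$ and then $K^j\uparrow A^j_{\theta_0}$.

(c) \emph{If $\pi'$ is a law on $U$ with mean $u$, and $\bar Q=\int Q_{\theta,u}\,\pi'(d\theta)$, then $\kl(\bar Q,Q_u)\le\delta\int|\theta-u|^2d\pi'$.} The density $\bar q$ is given by \eqref{eq:lf} with $r=\int(p_\theta-p_u)\,d\pi'$. Use $\omega_u^2/q_u\le1/p_u$ off $K$, and the Cauchy--Schwarz inequality for $e_j$. This gives
\[
\kl(\bar Q,Q_u)\le\int\frac{(\bar q-q_u)^2}{q_u}\le C_K\int\frac{r^2}{p_u}\le C_K'\Big(\int|\theta-u|^2d\pi'\Big)^2 .
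\]
The last step is Taylor's formula, whose linear term has mean zero under $\pi'$. Now shrink $U$ so that $C'_K(\diam U)^2\le\delta$.

\paragraph{Part (ii).}
Shrink $U$ further so that the remainder in \eqref{eq:quad} is at most $\delta|\theta-u|^2$ in absolute value. Let $\pi$ be a $C^1$ prior density on $U$ that vanishes on the boundary and has finite Fisher information $I_\pi$. Draw $\theta\sim\pi$. Recursively, let $u_t=\Exp[\theta\mid X^{t-1}]$ and draw $X_t\sim Q_{\theta,u_t}$. By (a), the law of the data given $\theta$ belongs to $B(\theta)^\infty$.

Let $\bar Q_t$ be the law of $X_t$ given $X^{t-1}$, and put $\Delta_t=\theta-u_t$. The kernels $N_{u_t}$ define a law in $\cN^\infty$, under which $M_n$ has mean at most one. The Donsker--Varadhan inequality, the chain rule, (a) and (c) give
\begin{align*}
\Exp\log M_n\le\sum_{t\le n}\Exp\,\kl(\bar Q_t,N_{u_t})
&=\sum_{t\le n}\Exp\big[\bar Q_t\ell_{u_t}+\kl(\bar Q_t,Q_{u_t})\big]\\
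&\le\sum_{t\le n}\Exp\big[\Gamma(\theta,u_t)+\delta|\Delta_t|^2\big].
\end{align*}
By \eqref{eq:quad},
\begin{equation}\label{eq:bayes}
\sup_{\theta\in U}\Reg_n(M,\theta)\ge\sum_{t\le n}\Exp\big[\tfrac12\Delta_t^\top J\Delta_t-2\delta|\Delta_t|^2\big].
\end{equation}
The conditional scores are martingale differences. So by (b), the Fisher information in $X^{t-1}$ is at most $(t-1)(I+\delta\,\Id)$. The van Trees inequality (see \cite{GL}) bounds the error matrix of any estimator below by the inverse of the prior information plus the average data information. Hence
\[
\Exp\,\Delta_t\Delta_t^\top\succeq\big((t-1)(I+\delta\,\Id)+I_\pi\big)^{-1}.
\]
We also need $\Exp|\Delta_t|^2\le C_0/(t-1)$ for $t\ge2$, with $C_0$ independent of $\delta$. Fix a closed ball $K'\subset O$ in advance, and let $g=s_{\theta_0}1_{K'}$. For small $U$ we have $K'\subset O_u$, so $Q_{\theta,u}g=\kappa P_\theta g=:m(\theta)$ for all $u\in U$. The Jacobian of $m$ at $\theta_0$ is positive definite, so $m$ has a Lipschitz inverse near $\theta_0$. The average of $g(X_1),\dots,g(X_{t-1})$ estimates $m(\theta)$ with mean squared error at most $\sup|g|^2/(t-1)$. Projecting it onto $m(U)$ and inverting $m$ gives an estimator of $\theta$ with the required bound, and the posterior mean does at least as well.

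Inserting both bounds in \eqref{eq:bayes}, the lower limit in (ii) is at least $\frac12\tr(J(I+\delta\,\Id)^{-1})-2\delta C_0$. Let $\delta\to0$. \qed

\end{document}
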